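\documentclass[11pt, a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{theorem}[defi]{Theorem}
\newtheorem{lemma}[defi]{Lemma}
\newtheorem{corollary}[defi]{Corollary}
\newtheorem{example}[defi]{Example}
\newtheorem{remark}[defi]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\ALG}{\mathit{ALG}}
\newcommand{\OPT}{\mathit{OPT}}

\begin{document}

\title{Scheduling with Testing: Randomization Does Not Help for the Weighted Makespan on a Single Machine}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For makespan minimization with testing on a single machine, the optimal competitive ratio is the Golden Ratio $\varphi\approx1.618$ for deterministic algorithms and $4/3$ for randomized ones. Buld and Schulz extended the deterministic guarantee to the \emph{weighted} makespan $\max_j w_jC_j$. We ask whether the randomized guarantee extends as well.

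We show that the entire advantage of randomization is lost: with job-dependent weights and testing times, the optimal randomized ratio is exactly $\varphi$. This holds even if the algorithm may preempt and is told the optimal value. We also locate the transition. On instances with at most $n$ jobs and $w_jt_j\le\eps\cdot\OPT$ for all testing times $t_j$, where $n\ge\max\{2,1/\eps\}$, the optimal ratio tends to $4/3$ if $\eps\ln n\to0$ and to $\varphi$ if $\eps\ln n\to\infty$. On $m$ identical parallel machines, we prove a randomized lower bound that tends to $(7+\sqrt{37})/6\approx2.1805$. For $m\ge8$ it exceeds the ratio $2$ that is achievable without weights when jobs may be interrupted after their tests. A list scheduling algorithm attains the limit value when $\eps\to0$ and $\eps\ln n=o(m)$.
\end{abstract}

\noindent{\small\textbf{Keywords:} Testing $\cdot$ Explorable Uncertainty $\cdot$ Randomized Online Algorithms $\cdot$ Scheduling $\cdot$ Competitive Analysis $\cdot$ Weighted Makespan}

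\section{Introduction}
Under \emph{explorable uncertainty}, missing data can be bought at a price. In \emph{scheduling with testing}, the price is machine time: a job can be run in a safe mode of known length, or it can first be examined in the hope of finding a faster way to run it. Optimizing code before executing it and diagnosing a fault before repairing it are typical examples~\cite{durr}. When jobs differ in urgency, the \emph{weighted makespan} is a basic objective. If the weight of a job is the reciprocal of its due date, the objective is the smallest factor by which all due dates have to be stretched.

Buld and Schulz~\cite{buldschulz} recently showed that a number of guarantees for scheduling with testing survive the introduction of weights. Their results for the total completion time cover both deterministic and randomized algorithms. For the makespan, they recall the optimal deterministic and randomized testing rules and extend the deterministic one. This leads to the question of this paper: \emph{how much does randomization help for the weighted makespan?}

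\subsection{Problem Description}
There are $n$ jobs and $m$ identical machines. The algorithm knows the weight $w_j>0$, the upper bound $u_j>0$ and the testing time $t_j>0$ of each job $j$ from the start. It may execute $j$ untested, which occupies a machine for $u_j$ time units. Alternatively, it may spend $t_j$ units of machine time on a test. The end of the test reveals a processing time $p_j\in[0,u_j]$, and the job then needs $p_j$ further units. A machine handles one job at a time, and a job uses one machine at a time. With $C_j$ denoting the completion time of $j$, the goal is to minimize $\max_jw_jC_j$.

We write $\ALG$ for the value of an algorithm and $\OPT$ for the optimal value under full information. A randomized algorithm is $\rho$-competitive if $E[\ALG]\le\rho\cdot\OPT$ on every instance, where the instance is fixed before the random choices are made.

Jobs may be interrupted at any time (\emph{preemptive}), only between test and execution (\emph{test-preemptive}), or never (\emph{non-preemptive})~\cite{ae-single,ae-parallel}. All our bounds hold in all three settings. The lower bounds apply to preemptive algorithms, which may also insert idle time, and use instances with a non-preemptive optimal schedule. The algorithms are non-preemptive and are compared with the preemptive optimum.

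For $0<\eps\le1$, an instance has \emph{$\eps$-short tests} if $w_jt_j\le\eps\cdot\OPT$ for all $j$. This does not restrict the values $u_j$, so the hidden processing times can still be long.

\subsection{Related Work}
The model is due to D\"urr, Erlebach, Megow and Mei{\ss}ner~\cite{durr}. For the makespan on a single machine with unit testing times, they determined the optimal deterministic ratio $\varphi=(1+\sqrt5)/2$ and the optimal randomized ratio $4/3$. Albers and Eckl~\cite{ae-single} obtained the same values for arbitrary testing times. On parallel machines, they gave a deterministic $2$-competitive test-preemptive algorithm and showed that $2$ is optimal among deterministic algorithms as $m\to\infty$~\cite{ae-parallel}. For the non-preemptive setting, see also~\cite{gong}.

The closest earlier work is~\cite[Theorem~2.3]{buldschulz}, which gives a deterministic $\varphi$-competitive algorithm for the weighted makespan on a single machine. To our knowledge, the randomized ratio was only known to lie in $[4/3,\varphi]$. The objective has also been studied in online models without tests; see~\cite{amouzandeh} and the references therein. The recent exact ratios for scheduling with testing in~\cite{buld,rozhon} concern the total completion time. Table~\ref{tab:overview} places our results next to the known ones.

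\begin{table}[htb]
\centering
\caption{Optimal competitive ratios for the test-preemptive (weighted) makespan.}
\label{tab:overview}
\vspace{2ex}
{\small
\begin{tabular}{c|c|c|c}
Machines & Type of Algorithm & Unit Weights & Arbitrary Weights\\
\hline
$m=1$ & Deterministic & $\varphi$ \cite{ae-single,durr} & $\varphi$ \cite{buldschulz}\\
$m=1$ & Randomized & $4/3$ \cite{ae-single,durr} & $\varphi$ (Theorem~\ref{thm:main})\\
\hline
$m\to\infty$ & Deterministic & $2$ \cite{ae-parallel} & $\ge 2.1804$ (Theorem~\ref{thm:parallel-lower})\\
$m\to\infty$ & Randomized & $\le2$ \cite{ae-parallel} & $\ge 2.1804$ (Theorem~\ref{thm:parallel-lower})
\end{tabular}}
\end{table}

Buld and Schulz close by asking whether weights make their total completion time problem harder. We do not settle that question, but we answer its makespan counterpart affirmatively. Our contributions are:
\begin{itemize}
\item[] The optimal randomized ratio for the weighted makespan on a single machine is $\varphi$, even if $\OPT$ is known in advance.
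\item[] With $\eps$-short tests and at most $n$ jobs, where $n\ge\max\{2,1/\eps\}$, this ratio lies between $\max\{4/3,\varphi-4n^{-\eps/12}\}$ and $4/3+2\sqrt{\eps\ln n}$. The transition from $4/3$ to $\varphi$ thus takes place when $\eps$ is of order $1/\ln n$.
\item[] On $m\ge8$ machines, no randomized algorithm is $2$-competitive. The lower bound tends to $(7+\sqrt{37})/6$ as $m\to\infty$. This value is optimal in the limit when $\eps\to0$, $n\ge(m/\eps)^4$ and $\eps\ln n=o(m)$.
\end{itemize}

\subsection{Paper Outline}
In Section~\ref{sec:single}, we reduce randomized lower bounds to deterministic lower bounds with a fixed optimal value and use this to settle the single-machine problem. In Section~\ref{sec:short}, we determine how short the tests have to be for randomization to regain its power. In Section~\ref{sec:parallel}, we apply both techniques to identical parallel machines.

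\section{From Deterministic to Randomized Lower Bounds}
\label{sec:single}
A maximum is large as soon as one of its terms is large. It is therefore natural to repeat a hard experiment until the random choices of the algorithm fail once. This idea is standard, but here the repetitions can also raise the optimum. Subsection~\ref{sub:prelim} illustrates the difficulty, Subsection~\ref{sub:repeat} isolates a condition that avoids it, and Subsection~\ref{sub:staircase} constructs an experiment that meets the condition.

\subsection{Preliminaries: Due Dates and Testing a Single Job}
\label{sub:prelim}
Let $r_j:=u_j/t_j$ and $p_j^*:=\min\{t_j+p_j,u_j\}$. Let $p_j^A$ be $t_j+p_j$ if the algorithm tests $j$ and $u_j$ otherwise. We call $d_j:=1/w_j$ the \emph{due date} of $j$. A schedule has value at most $\rho$ if and only if $C_j\le\rho d_j$ for all $j$. Every schedule spends at least $p_j^*$ time units on job $j$. Hence, $\OPT=1$ implies
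\begin{equation}
\label{eq:opt}
p_j^*\le d_j\quad\text{for all }j\qquad\text{and}\qquad\sum_{k:\,d_k\le x}p_k^*\le mx\quad\text{for all }x>0\ .
\end{equation}

\begin{lemma}[\cite{ae-single,buldschulz,durr}]
\label{lem:known}
A tested job satisfies $p_j^A\le(1+1/r_j)p_j^*$, and an untested job satisfies $p_j^A\le\max\{1,r_j\}p_j^*$. On a single machine, the non-preemptive algorithm that handles the jobs by non-increasing weight and tests $j$ exactly if $r_j\ge\varphi$ is $\varphi$-competitive for the weighted makespan.
\end{lemma}

The main result of this section is that this algorithm is optimal even among randomized algorithms.

\begin{theorem}
\label{thm:main}
Let $N\ge2$ be an integer. For every randomized algorithm on a single machine, there is an instance with $N\lceil N\ln N\rceil$ jobs, $\OPT=1$ and $r_j=\varphi$ for all $j$, on which $E[\ALG]\ge\varphi-3/N$. Hence, the optimal randomized competitive ratio for the weighted makespan is $\varphi$, even if $\OPT$ is known in advance.
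\end{theorem}

\begin{example}
\label{ex:naive}
The deterministic lower bound of~\cite{durr} uses one job with $t=1$, $u=\varphi$ and $p\in\{0,\varphi\}$. Take $M$ copies, scale the times of copy $i$ by $\Lambda^i$, and give it weight $\Lambda^{-i}$. As $\Lambda\to\infty$, scheduling by weight yields the value $\max_iw_ip_i^A$. If all processing times are zero, testing every job is optimal. Otherwise, $\OPT$ tends to $\varphi$ and testing no job is optimal in the limit. The wrong choice loses a factor of $\varphi$ in either case. A single fair coin therefore achieves $(1+\varphi)/2<4/3$ in the limit, however large $M$ is.
\end{example}

\subsection{Repeating a Block}
\label{sub:repeat}
In Example~\ref{ex:naive}, one long job raises the optimum so much that it hides the errors made on all untested jobs. We need an experiment whose optimal value does not depend on its outcome.

\begin{defi}
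A \emph{$(\rho,q)$-block} on $m$ machines consists of jobs with $t_j=1$, upper bounds $u_j$ and due dates $d_j\ge1$, together with a finitely supported distribution of processing times, such that:
\begin{enumerate}
\item[(i)] every realization has $\OPT=1$, with and without preemption;
\item[(ii)] every deterministic preemptive algorithm has $\ALG\ge\rho$ with probability at least $q$.
\end{enumerate}
\end{defi}

\begin{lemma}
\label{lem:repeat}
Consider a $(\rho,q)$-block with $N$ jobs and smallest due date $d_{\min}$, an integer $M\ge1$, and $\delta>0$. For every randomized algorithm, there is an instance with $MN$ jobs, $\OPT=1$ and $(1/d_{\min})$-short tests, on which
\[
\Pr\Big[\ALG\ge\frac{\rho}{1+\delta}\Big]\ge1-(1-q)^M\ .
\]
The ratios $r_j$ in this instance are those of the block.
\end{lemma}
\begin{proof}
Let $D$ be the largest due date of the block, and let $\Lambda:=\max\{\rho D,\,1+D/\delta\}$. We take independent copies $i=0,\dots,M-1$ of the block and multiply all testing times, upper bounds and processing times of copy $i$ by $\Lambda^i$. Job $j$ of copy $i$ receives the due date
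\[
d_{ij}:=H_i+\Lambda^id_j,\qquad\text{where }H_i:=D\sum_{l<i}\Lambda^l\le\frac{D\Lambda^i}{\Lambda-1}\le\delta\Lambda^i\ .
\]
Since $d_j\ge1$, we have $\Lambda^id_j\le d_{ij}\le(1+\delta)\Lambda^id_j$.

By (i), copy $i$ can be scheduled non-preemptively within $[H_i,H_{i+1}]$ so that all its due dates are met. Copy $0$ is the block itself. Thus, $\OPT=1$ in every realization. The weighted testing time of job $j$ in copy $i$ is $\Lambda^i/d_{ij}\le1/d_{\min}$.

Fix a deterministic algorithm. Let $B_i$ be the event that every job $j$ of copy $i$ is completed strictly before time $\rho\Lambda^id_j$. These times are at most $\Lambda^{i+1}$, and no test of a later copy can end before time $\Lambda^{i+1}$. Hence, $B_i$ depends only on the realizations of copies $0,\dots,i$.

Now fix the realizations of all copies other than $i$. We obtain a deterministic algorithm for the block by simulating the given one, replacing all work on other copies by idle time, and dividing time by $\Lambda^i$. By (ii), the conditional probability of $B_i$ is at most $1-q$. The events $B_0,\dots,B_{i-1}$ are determined by the fixed realizations, so induction gives
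\[
\Pr[B_0\cap\dots\cap B_{M-1}]\le(1-q)^M\ .
\]
If some $B_i$ fails, a job of copy $i$ has weighted completion time at least $\rho\Lambda^id_j/d_{ij}\ge\rho/(1+\delta)$.

A randomized algorithm is a distribution over deterministic ones. Averaging as in Yao's principle~\cite{yao} yields one realization with the stated property.
\end{proof}

\subsection{A Block for a Single Machine}
\label{sub:staircase}
For integers $1\le b\le N$, the \emph{staircase} consists of $N$ jobs with
\[
t_j=1,\qquad u_j=\varphi,\qquad d_j=j+\frac b\varphi\qquad\text{for }j=1,\dots,N\ .
\]
A set $S$ of exactly $b$ jobs is drawn uniformly at random. The jobs in $S$ are \emph{long}, with $p_j=\varphi$. All others are \emph{short}, with $p_j=0$.

Every due date leaves room for $b$ long jobs, so the optimum does not depend on where they are. The algorithm, in contrast, loses a factor of almost $\varphi$ if it rarely tests, and it can be punished as soon as it has tested $b$ times.

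\begin{lemma}
\label{lem:staircase}
The staircase is a $\big(\varphi-b/N,\ 1/\binom Nb\big)$-block on a single machine.
\end{lemma}
\begin{proof}
We have $p_j^*=\varphi=1+1/\varphi$ for long jobs and $p_j^*=1$ for short jobs. Scheduling in index order with full information completes job $k$ at time
\[
k+\frac{|S\cap\{1,\dots,k\}|}{\varphi}\le d_k\ .
\]
The total processing requirement equals the largest due date $d_N$, so no schedule has value below $1$. This shows (i).

For (ii), it suffices to find, for each deterministic algorithm, one set $S$ on which $\ALG\ge\varphi-b/N$. Run the algorithm and answer every test with ``long'', stopping if a $b$-th test ends. Note that a job needs $\varphi$ units of execution, not counting any testing, whenever it is long or untested.
\begin{enumerate}
\item \emph{Fewer than $b$ tests are completed.} Let $S$ be any set of $b$ jobs that contains all tested jobs. On $S$, the algorithm produces the same run, and every job is long or untested. The last job ends no earlier than $\varphi N$. Hence,
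\[
\ALG\ge\frac{\varphi N}{d_N}=\varphi-\frac b{d_N}\ge\varphi-\frac bN\ .
\]
\item \emph{The $b$-th test ends at some time $\theta$.} Let $S_0$ be the set of the first $b-1$ tested jobs. Let $k$ be the smallest index of a job that is unfinished at time $\theta$, where the job whose test has just ended counts as unfinished. Let $S$ be any set of $b$ jobs that contains $S_0\cup\{k\}$.

Before time $\theta$, the algorithm has only seen the processing times of $S_0$. On $S$, it therefore produces the same schedule up to $\theta$. Each of the jobs $1,\dots,k-1$ is finished by then and is either untested or in $S_0$. Job $k$ is long and is finished after $\theta$. By time $C_k$, the machine has thus performed $b$ tests and $k$ executions of length $\varphi$. It follows that
\[
C_k\ge b+k\varphi=\varphi d_k\ ,
\]
and $\ALG\ge\varphi$.\qedhere
\end{enumerate}
\end{proof}

The proof makes no assumption on which jobs are tested. In particular, an algorithm cannot escape by testing less urgent jobs ahead of time.

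\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Lemma~\ref{lem:repeat} to the staircase with $b=1$ and $M=\lceil N\ln N\rceil$. Then $(1-1/N)^M\le1/N$. For sufficiently small $\delta$, we obtain
\[
E[\ALG]\ge\frac{(1-1/N)(\varphi-1/N)}{1+\delta}\ge\varphi-\frac3N\ ,
\]
because $\varphi+1<3$. All instances have $\OPT=1$, so this value gives the algorithm no information. Lemma~\ref{lem:known} provides the matching upper bound.
\end{proof}

\section{Short Tests and a Threshold for Randomization}
\label{sec:short}
If every test is short compared with its due date, one expects the errors of independent testing decisions to average out. We show that this works precisely until the number of jobs becomes exponential in $1/\eps$. Let $R_m(n,\eps)$ be the infimum of the competitive ratios of randomized algorithms on instances with $m$ machines, at most $n$ jobs and $\eps$-short tests.

\begin{theorem}
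\label{thm:threshold}
For $0<\eps\le1$ and $n\ge\max\{2,1/\eps\}$,
\[
\max\Big\{\frac43,\ \varphi-4n^{-\eps/12}\Big\}\le R_1(n,\eps)\le\min\Big\{\varphi,\ \frac43+2\sqrt{\eps\ln n}\Big\}\ .
\]
In particular, $R_1(n,\eps)\to4/3$ if $\eps\ln n\to0$, and $R_1(n,\eps)\to\varphi$ if $\eps\ln n\to\infty$.
\end{theorem}

Subsection~\ref{sub:random} proves the upper bound, and Subsection~\ref{sub:short-lower} proves the lower bounds.

\subsection{A Randomized Algorithm for Short Tests}
\label{sub:random}
The rule of~\cite{ae-single,durr} leaves a job untested with positive probability however large $r_j$ is. This is dangerous under a maximum. We use a variant with the same guarantee and test each job $j$ independently with probability $f(r_j)$, where
\begin{equation}
\label{eq:f}
f(r):=\begin{cases}0,&r\le1,\\ r/3,&1<r<3,\\ 1,&r\ge3\ .\end{cases}
\end{equation}

\begin{lemma}
\label{lem:rule}
Under rule~\eqref{eq:f}, every job satisfies $E[p_j^A]\le\frac43p_j^*$.
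\end{lemma}
\begin{proof}
For $r_j\le1$ and for $r_j\ge3$, this follows from Lemma~\ref{lem:known}. Let $1<r_j<3$. If $p_j^*=u_j$, then $E[p_j^A]\le u_j+f(r_j)t_j=\frac43u_j$. Otherwise, $p_j^*=t_j+p_j$ and $u_j\le r_jp_j^*$, which gives
\[
\frac{E[p_j^A]}{p_j^*}\le\frac{r_j}3+\Big(1-\frac{r_j}3\Big)r_j=\frac43-\frac{(r_j-2)^2}3\le\frac43\ .\qedhere
\]
\end{proof}

Our algorithms are unaffected by a common scaling of the weights, so we may assume $\OPT=1$ when analyzing them. The next lemma is stated for $m$ machines, since we use it again in Section~\ref{sec:parallel}.

\begin{lemma}
\label{lem:concentration}
Consider an instance on $m$ machines with $\OPT=1$, $\eps$-short tests and $K$ distinct weights. Under rule~\eqref{eq:f}, there is a random variable $\Delta\ge0$ with $E[\Delta]\le\sqrt{2\eps\ln(K+1)/m}$ such that
\[
\sum_{k:\,d_k\le x}\big(p_k^A-E[p_k^A]\big)\le mx\Delta\qquad\text{for all }x>0\ .
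\]
\end{lemma}
\begin{proof}
The variables $Z_k:=p_k^A-E[p_k^A]$ are independent, and $Z_k=0$ unless $1<r_k<3$. In that case, $t_k\le p_k^*$, and the two possible values $u_k$ and $t_k+p_k$ of $p_k^A$ differ by at most $2t_k$. Hoeffding's lemma~\cite{hoeffding} states that a centered random variable $Z$ with values in an interval of length $\ell$ satisfies $E[e^{sZ}]\le e^{s^2\ell^2/8}$ for all real $s$. Together with $t_k\le\eps d_k$, it gives
\[
E[e^{sZ_k}]\le\exp\big(s^2\eps d_kp_k^*/2\big)\qquad\text{for every job }k\ .
\]
Let $x_1,\dots,x_K$ be the distinct due dates. Define $Y_0:=0$, $Y_l:=\frac1{mx_l}\sum_{k:\,d_k\le x_l}Z_k$ for $l\ge1$, and $\Delta:=\max_{0\le l\le K}Y_l$. For any $x>0$, the sum in the statement is either empty or equal to $mx_lY_l$ for some $x_l\le x$. It is therefore at most $mx\Delta$.

By~\eqref{eq:opt}, we have $\sum_{k:\,d_k\le x_l}d_kp_k^*\le mx_l^2$. Hence, $E[e^{sY_l}]\le\exp(s^2\eps/(2m))$ for all $l$. For $s>0$, Jensen's inequality yields
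\[
E[\Delta]\le\frac1s\ln\sum_{l=0}^KE[e^{sY_l}]\le\frac{\ln(K+1)}s+\frac{s\eps}{2m}\ .
\]
Choosing $s=\sqrt{2m\ln(K+1)/\eps}$ completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:threshold}]
Handle the jobs non-preemptively by non-increasing weight and test according to~\eqref{eq:f}. By Lemmas~\ref{lem:rule} and~\ref{lem:concentration} and by~\eqref{eq:opt}, every job satisfies
\[
C_j\le\sum_{k:\,d_k\le d_j}p_k^A\le\Big(\frac43+\Delta\Big)d_j\ .
\]
Thus, $E[\ALG]\le4/3+\sqrt{2\eps\ln(K+1)}$, and $K+1\le n^2$. The bound $\varphi$ follows from Lemma~\ref{lem:known}.
\end{proof}

\subsection{Lower Bounds for Short Tests}
\label{sub:short-lower}
Increasing $b$ makes the tests of the staircase shorter relative to the due dates. In exchange, the set $S$ that defeats a given algorithm becomes harder to hit, and more repetitions are needed.

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:threshold}]
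For the bound $4/3$, take $n$ independent copies of the random job from~\cite{durr}: $w_j=t_j=1$, $u_j=2$, and $p_j$ uniform on $\{0,2\}$. The tests are $\eps$-short because $\OPT\ge n\ge1/\eps$. Whether the test of $j$ is completed is independent of $p_j$. Hence, every algorithm spends at least $2$ units on each job in expectation, whereas $E[\OPT]=3n/2$.

For the second bound, let $x:=n^{\eps/12}$. We may assume $x\ge3$, since otherwise $\varphi-4/x<1$. Let
\[
h:=\lfloor x\rfloor\ge\max\{3,3x/4\}\qquad\text{and}\qquad b:=\lceil\varphi/\eps\rceil\le3/\eps\ .
\]
By Lemma~\ref{lem:staircase}, the staircase with $N=bh$ jobs is a $(\varphi-1/h,\,h^{-2b})$-block, because $\binom{bh}b\le(eh)^b\le h^{2b}$. Its smallest due date exceeds $b/\varphi\ge1/\eps$.

Apply Lemma~\ref{lem:repeat} with $M=h^{2b+1}$, so that $(1-h^{-2b})^M\le e^{-h}\le1/h$. The resulting instance has $\eps$-short tests. Since $b\le9^{b-1}\le h^{2b-2}$, its number of jobs is $bh^{2b+2}\le h^{4b}\le n$. For sufficiently small $\delta$,
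\[
E[\ALG]\ge\frac{(1-1/h)(\varphi-1/h)}{1+\delta}\ge\varphi-\frac3h\ge\varphi-\frac4x\ .\qedhere
\]
\end{proof}

\section{Parallel Machines}
\label{sec:parallel}
Without weights, the $2$-competitive algorithm of~\cite{ae-parallel} completes all tests before it executes any tested job. With weights, two demands compete for the beginning of the schedule. Urgent jobs must be finished early. Less urgent jobs must be tested early, because one of them may turn out to need a machine for a long time.

For $m\ge2$ and $\gamma:=1-1/m$, let $c_m$ be the larger root of $3z(z-1)=\gamma(4z-1)$, that is,
\[
c_m=\frac{3+4\gamma+\sqrt{16\gamma^2+12\gamma+9}}6\ .
\]
This sequence is strictly increasing, with $c_2>3/2$ and $c_7=2$. Its limit is
\[
c:=\frac{7+\sqrt{37}}6\approx2.1805\ .
\]
Subsection~\ref{sub:parallel-lower} proves the lower bound $c_m$. Subsection~\ref{sub:list} gives an algorithm that approaches $c$ for short tests.

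\subsection{A Lower Bound}
\label{sub:parallel-lower}
Our block combines two known ingredients: the jobs behind the bound $4/3$ in~\cite{durr}, and the long job hidden among many short ones from~\cite[Theorem~6]{ae-parallel}. Different due dates make their effects add up.

Let $\beta_m:=1-1/c_m\in(1/3,1)$. The equation defining $c_m$ can be written as
\begin{equation}
\label{eq:cm}
\gamma\Big(1+\frac{\beta_m}3\Big)=c_m-1=\beta_mc_m\ .
\end{equation}
For an integer $D\ge9$, let
\[
a:=\lfloor\beta_mD/3\rfloor\ge1,\qquad h:=(m-1)a,\qquad g:=(m-1)(D-3a)+1\ .
\]
The block contains two types of jobs:
\[
\begin{aligned}
&2h\ \emph{urgent}\text{ jobs:}&&t_j=1,\quad u_j=2,&&d_j=3a,\\
&g\ \emph{deferred}\text{ jobs:}&&t_j=1,\quad u_j=3D,&&d_j=D\ .
\end{aligned}
\]
A uniformly random set of $h$ urgent jobs is long, with $p_j=2$. Independently, one uniformly random deferred job is long, with $p_j=D-1$. All other jobs are short, with $p_j=0$. The number of jobs is $(m-1)(D-a)+1\le mD$.

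\begin{lemma}
\label{lem:parallel-block}
These jobs form a $\big(c_m-2/D,\ (mD)^{-2}\big)$-block on $m$ machines.
\end{lemma}
\begin{proof}
With full information, one machine tests and executes the long deferred job during $[0,D]$. Every other machine first runs $a$ long urgent jobs untested and tests $a$ short urgent jobs, which takes $3a$ units. It then tests $D-3a$ short deferred jobs. All due dates are met, and the long deferred job cannot be finished before $D$. This shows (i).

For (ii), fix a deterministic algorithm. Call a word with $h$ letters ``long'' and $h$ letters ``short'' a \emph{ballot word} if no prefix contains more letters ``short'' than ``long''. The number of ballot words is the Catalan number $\binom{2h}h/(h+1)$.

Given a ballot word, answer the tests in the order in which they end, breaking ties by index. The $i$-th urgent test is answered by the $i$-th letter. The first $g-1$ deferred tests are answered ``short'', and the $g$-th is answered ``long''. After the run, assign the unused letters to the untested urgent jobs in index order. If some deferred jobs are untested, make the first of them long and the others short.

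This defines a realization on which the algorithm produces the same run. The word can be recovered from that realization by running the algorithm, so different words give different realizations. There are $\binom{2h}hg$ equally likely realizations in total. Those obtained from ballot words thus have total probability
\[
\frac1{(h+1)g}\ge\frac1{(mD)^2}\ .
\]
It remains to show that $\ALG\ge c_m-2/D$ on each of them.

If a deferred job is run untested, then $\ALG\ge3>c_m$. So assume that all deferred jobs are tested. An urgent job takes $3$ units if it is tested and long, $1$ unit if it is tested and short, and at least $2$ units if it is untested. By the ballot property, the urgent jobs take at least $4h$ units in total. The urgent jobs and the deferred tests can therefore not all be finished before time
\[
\theta:=\frac{4h+g}m\ge\gamma(D+a)\ .
\]
If an urgent job ends at time $\theta$ or later, then $3a\le\beta_mD$ and~\eqref{eq:cm} give
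\[
\ALG\ge\frac{\gamma(D+a)}{3a}\ge\gamma\Big(\frac1{\beta_m}+\frac13\Big)=c_m\ .
\]
Otherwise, the last deferred test ends at time $\theta$ or later, and its job is long. Using $a\ge\beta_mD/3-1$ and~\eqref{eq:cm}, we obtain
\[
\ALG\ge\frac{\gamma(D+a)+D-1}D\ge1+\gamma\Big(1+\frac{\beta_m}3\Big)-\frac2D=c_m-\frac2D\ .\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:parallel-lower}
On $m\ge2$ machines, no randomized algorithm has a competitive ratio below $c_m$ for the weighted makespan, even if $\OPT$ is known. More precisely, $R_m(m^3D^4,6/D)\ge c_m-5/D$ for every integer $D\ge9$. For deterministic algorithms, the bound $c_m$ already holds with unit testing times and two distinct weights.
\end{theorem}
\begin{proof}
The statement on deterministic algorithms follows from Lemma~\ref{lem:parallel-block} for $D\to\infty$. For randomized algorithms, apply Lemma~\ref{lem:repeat} with $M=m^2D^3$. The instance has at most $m^3D^4$ jobs. Its tests are $(6/D)$-short, because $3a\ge3\lfloor D/9\rfloor\ge D/6$. Moreover, $(1-(mD)^{-2})^M\le e^{-D}\le1/D$. For sufficiently small $\delta$,
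\[
E[\ALG]\ge\frac{(1-1/D)(c_m-2/D)}{1+\delta}\ge c_m-\frac5D\ .\qedhere
\]
\end{proof}

For $m\ge8$, we have $c_m>2$. In the preemptive and test-preemptive settings, every randomized algorithm for the weighted makespan is therefore strictly worse than the deterministic algorithm of~\cite{ae-parallel} is for the unweighted one.

\subsection{List Scheduling for Short Tests}
\label{sub:list}
Algorithm~\ref{algo:list} uses list scheduling~\cite{graham} with scaled priority values, in the spirit of the index rules in~\cite{ae-single,buldschulz}. Those rules scale priorities in order to postpone tests. Here, the scaling advances the jobs that might be long. The factor is $\beta:=1-1/c$, which satisfies
\begin{equation}
\label{eq:beta}
\frac1\beta+\frac13=c,\qquad\beta c+1=c,\qquad\frac1\beta<2\ .
\end{equation}

\begin{algorithm}[htb]
\caption{\textsc{Advance Risky Jobs}}
\label{algo:list}
\KwIn{Jobs, $m$ identical parallel machines, a parameter $0<\eps\le1$.}
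\KwOut{A non-preemptive schedule.}
\BlankLine
Let $\kappa:=3/\sqrt\eps$; call job $j$ \emph{risky} if $r_j>\kappa$ and \emph{safe} otherwise\;
Let $\sigma_j:=\beta/w_j$ for risky jobs and $\sigma_j:=1/w_j$ for safe jobs\;
Select each job $j$ for testing independently with probability $f(r_j)$\;
\While{some job has not been started}{
As soon as a machine is idle, start on it a waiting job with smallest $\sigma_j$\;
If the job is selected, test it and execute it immediately afterwards; otherwise, run it untested\;
}
\end{algorithm}

\begin{theorem}
\label{thm:parallel-upper}
On instances with $m$ machines, $\eps$-short tests and $K$ distinct weights, Algorithm~\ref{algo:list} has a competitive ratio of at most
\[
\frac{7+\sqrt{37}}6+5\sqrt\eps+\sqrt{\frac{2\eps\ln(K+1)}m}\ .
\]
\end{theorem}
\begin{proof}
Assume $\OPT=1$. Since $\kappa\ge3$, every risky job is tested, and it satisfies $p_k^A\le(1+1/\kappa)p_k^*$ by Lemma~\ref{lem:known}.

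For $x>0$, let $V(x):=\sum_{k:\,\sigma_k\le x}p_k^A$. Let $P$ and $Q$ be the sums of $p_k^*$ over the safe and the risky jobs with $\sigma_k\le x$, respectively. These safe jobs have $d_k\le x$, and these risky jobs have $d_k\le x/\beta$. By~\eqref{eq:opt}, we have $P\le mx$ and $P+Q\le mx/\beta$. Lemma~\ref{lem:rule} and~\eqref{eq:beta} yield
\begin{equation}
\label{eq:volume}
E[V(x)]\le\frac43P+\Big(1+\frac1\kappa\Big)Q\le\frac P3+\Big(1+\frac1\kappa\Big)(P+Q)\le mx\Big(c+\frac2\kappa\Big)\ .
\end{equation}
Only safe jobs have a random value $p_k^A$, and they satisfy $\sigma_k=d_k$. Thus, Lemma~\ref{lem:concentration} gives $V(x)\le mx(c+2/\kappa+\Delta)$ for all $x$ simultaneously.

Until job $j$ starts, all machines are busy with jobs of priority value at most $\sigma_j$. Hence,
\[
C_j\le\frac{V(\sigma_j)}m+p_j^A\le\sigma_j\Big(c+\frac2\kappa+\Delta\Big)+p_j^A\ .
\]
If $j$ is safe, then $p_j^A\le t_j+u_j\le(1+\kappa)\eps d_j$, and
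\[
w_jC_j\le c+\Delta+\frac2\kappa+(1+\kappa)\eps\le c+\Delta+5\sqrt\eps\ .
\]
If $j$ is risky, then $p_j^A\le(1+1/\kappa)d_j$ by~\eqref{eq:opt}, and~\eqref{eq:beta} gives
\[
w_jC_j\le\beta\Big(c+\frac2\kappa+\Delta\Big)+1+\frac1\kappa\le c+\Delta+\sqrt\eps\ .
\]
Taking the maximum over $j$ and then the expectation proves the claim.
\end{proof}

\begin{corollary}
\label{cor:parallel}
If $m\to\infty$ and $\eps\to0$ with $n\ge(m/\eps)^4$ and $\eps\ln n=o(m)$, then
\[
R_m(n,\eps)\to\frac{7+\sqrt{37}}6\ .
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:parallel-upper} with $K\le n$. For the lower bound, apply Theorem~\ref{thm:parallel-lower} with $D=\lceil6/\eps\rceil\le7/\eps$, and note that $m^3D^4\le(m/\eps)^4$ for $m\ge7^4$.
\end{proof}

\begin{remark}
\label{rem:deterministic}
Two deterministic bounds hold for any number of weights. First, replace rule~\eqref{eq:f} in Algorithm~\ref{algo:list} by the threshold $\varphi$. Replace $c$, also in the definition of $\beta$, by the larger root $c'\le2.3557$ of $z/(z-1)+\varphi-1=z$. Then~\eqref{eq:beta} and~\eqref{eq:volume} hold with $\varphi-1$ in place of $1/3$ and $\varphi$ in place of $4/3$. The proof applies with $\Delta=0$ and gives the ratio $c'+5\sqrt\eps$ for $\eps$-short tests.

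Second, for arbitrary tests, run the greedy algorithm of~\cite{ae-parallel} in order of non-increasing weights. It uses list scheduling with the threshold $\varphi$. For $\OPT=1$, Lemma~\ref{lem:known} and~\eqref{eq:opt} give
\[
C_j\le\frac1m\sum_{k:\,d_k\le d_j}p_k^A+\Big(1-\frac1m\Big)p_j^A\le\varphi\Big(2-\frac1m\Big)d_j\ .
\]
\end{remark}

\section{Conclusion}
Weights make makespan minimization with testing strictly harder. On a single machine, they raise the optimal randomized ratio from $4/3$ to $\varphi$, so the deterministic algorithm of~\cite{buldschulz} cannot be improved by randomization. For short tests, the transition between the two values takes place when $\eps$ is of order $1/\ln n$. On many machines, weights raise the lower bound to $(7+\sqrt{37})/6$, which is optimal under the assumptions of Corollary~\ref{cor:parallel}.

Several questions remain. Our randomized lower bounds for the weighted problem use weights and testing times from an exponentially large range, and we do not know the optimal randomized ratio for unit testing times. On parallel machines with arbitrary tests, a gap remains between $c_m$ and $\varphi(2-1/m)$. Finally, the repetition argument relies on the objective being a maximum. Whether weights also make the total completion time harder is the open question of~\cite{buldschulz}, and it appears to require a different idea.

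\end{document}
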